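# State designs and deep thermalization in the SYK model at constant time

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much of the randomness produced by a random-matrix Hamiltonian survives when only a few particles interact at a time? Ghosh, Mirani, Quek and Xu found that Gaussian Unitary Ensemble (GUE) evolution yields Haar projected ensembles at special constant times. We prove that this also happens in the quartic Sachdev–Ye–Kitaev (SYK) model with Gaussian couplings, started from the Fock vacuum. There is a time $t_*$, independent of the system size, at which the global state forms an additive-error $k$-design on the even-parity sector for every fixed $k$. The error decays as a power of the system size. More generally, for every fixed even interaction order $q\ge4$ and every fixed time $t>0$, each fixed moment of the state approaches that of a Gaussian vector. If the occupations of all but a fixed number of modes are measured, then for typical couplings the projected ensemble converges to an explicit mixture of two Scrooge ensembles, one for each parity. These are Haar ensembles at $t_*$ when $q=4$, and they tend to Haar ensembles at late times for every such $q$. The proofs use no replica limit, saddle-point approximation or spectral hypothesis.

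---

Chaotic dynamics is expected to produce two kinds of quantum randomness. Over a random choice of Hamiltonian, the evolved state should resemble a Haar-random vector up to its $k$-th moment, that is, form a state $k$-design. For a single Hamiltonian, measuring most of the system should leave the rest in a maximally random *projected ensemble*. The second phenomenon is deep thermalization [1–3]. Its expected limit is the Haar ensemble, or the Scrooge ensemble [4] when the reduced state is not maximally mixed.

Both expectations have been hard to prove for time-independent few-body Hamiltonians. Shallow random circuits form designs [5] and dual-unitary circuits deeply thermalize [2], but neither conserves energy. For a fixed Hamiltonian, Scrooge statistics follow from no-resonance conditions after an infinite time average [6, 7]. Random diagonal interactions give state designs when their locality grows with $k$ [8]. Cui *et al.* [9] obtain unitary designs at constant time from engineered Hamiltonians whose locality grows with the system size. They also rule out highly accurate unitary designs at constant locality, and ask whether state designs can still arise there.

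Our starting point is the work of Ghosh, Mirani, Quek and Xu [10]. They found that GUE evolution gives a Haar projected ensemble whenever $J_1(2t)/t=0$, and proposed studying more local systems next. A GUE Hamiltonian has exponentially many parameters and a Haar-random eigenbasis, so the randomness may simply have been put in by hand. This leads to our question:

> *Can a few-body Hamiltonian of extensive norm reproduce every fixed Haar moment in constant time?*

We show that **the quartic SYK model [11] does so, both globally and in its projected ensembles.**

*Four-body chaos gives state designs at constant time.* The SYK two-point function $G(t)$ takes over the role of the Bessel function. We prove that it has a zero for four-body interactions. At any zero, the evolved vacuum is an approximate design of every fixed order on the even sector. Neither the locality nor the time depends on the order. This answers the state-design question of Ref. [9] for all-to-all fermionic interactions and inverse-polynomial additive error.

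*The evolved state is Gaussian at every time.* At any fixed $t>0$, the moments of the state obey Wick's theorem in the large-system limit. This holds in trace norm, and also with relative error for typical amplitudes.

*Deep thermalization needs no waiting time.* At every fixed $t>0$, the projected ensemble of a fixed subsystem converges to a Scrooge ensemble in each parity sector. Liu and Zhang [12] predicted this behavior for SYK evolution of a thermofield double state. Their path-integral calculation assumes that certain saddles dominate and continues analytically in the number of replicas. We prove its counterpart for a Fock initial state, for typical individual Hamiltonians.

**Our setup** — Take $n$ fermionic modes $f_1,\dots,f_n$, with Majorana operators $\chi_{2j-1}=f_j+f_j^\dagger$ and $\chi_{2j}=i(f_j^\dagger-f_j)$. We identify the occupation basis with the computational basis of $n$ qubits. For $S\subseteq[2n]$, let $\chi_S$ be the ordered product of the $\chi_\mu$ with $\mu\in S$. For a fixed even $q\ge4$, the Hamiltonian is

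$$H=\kappa\sum_{|\alpha|=q}J_\alpha\Gamma_\alpha,\qquad \Gamma_\alpha=i^{q/2}\chi_\alpha,\qquad \kappa^2=\tfrac14\tbinom{2n-1}{q-1}^{-1},$$

where the $J_\alpha$ are independent standard Gaussians. With this usual scaling, $\|H\|=O(n)$ with high probability. Starting from the vacuum $|0\rangle$, set

$$|\psi\rangle=e^{-iHt}|0\rangle,\qquad \rho^{(k)}=\mathbb E\,(|\psi\rangle\langle\psi|)^{\otimes k},\qquad \omega=\rho^{(1)} .$$

The state lies in the even sector, of dimension $2^{n-1}$. We write $\rho^{(k)}_{\rm Haar}$ for the Haar moment on that sector.

Let $G$ be the solution of the infinite-temperature Schwinger–Dyson equation

$$G'(t)=-\int_0^tG(s)^{q-1}G(t-s)\,ds,\qquad G(0)=1, \tag{1}$$

and put $\nu=(1-G(t)^2)/2$. Implied constants may depend on every fixed parameter, but never on $n$.

**A four-body Hamiltonian generates state designs at constant time** — Our first result concerns the global state.

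**Theorem 1.**

*(a) For $q=4$, the function $G$ has a zero $t_*>0$.*

*(b) Let $q\ge4$ be even and let $t>0$ satisfy $G(t)=0$. For every fixed $k\ge2$,*

$$\big\|\rho^{(k)}-\rho^{(k)}_{\rm Haar}\big\|_1=O\big(n^{-2/(k^2+2)}\big).$$

Part (a) is proved in SM B, by showing that the memory kernel in (1) is too strong to allow monotone decay. For part (b), SM A shows that $\omega$ is nearly maximally mixed on the even sector when $G(t)=0$. The main work is to pass from this first moment to all the others, which is the content of the next theorem.

**The first moment determines all the others** — A centered circular complex Gaussian vector with covariance $\omega$ has $k$-th moment $\omega^{\otimes k}\sum_{\pi\in S_k}\hat\pi$, where $\hat\pi$ permutes the copies. Define

$$\Delta=\rho^{(k)}-\omega^{\otimes k}\sum_{\pi\in S_k}\hat\pi .$$

**Theorem 2.** *Fix an even $q\ge4$, a time $t>0$ and an integer $k\ge2$.*

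*(a) $\|\Delta\|_1=O(n^{-2/(k^2+2)})$.*

*(b) Fix also $\epsilon>0$ and an integer $r$. Let $u_1,\dots,u_k,v_1,\dots,v_k\in\{0,1\}^n$ agree outside a set of $r$ modes, and suppose that the weight $K=|u_1|$ lies in $[\epsilon n,(1-\epsilon)n]$. Then*

$$|\langle u_1\cdots u_k|\Delta|v_1\cdots v_k\rangle|\le C\,n^{1-q/2}\Big(\sqrt n\tbinom nK\Big)^{-k}.$$

A typical outcome of weight $K$ has mean probability of order $(\sqrt n\binom nK)^{-1}$. Part (b) therefore gives Porter–Thomas moments for such outcomes, with relative error $O(1/n)$.

We sketch the proof, which occupies SM C–F. The law of $\psi$ is invariant under $U(n)$ rotations of the modes. By Howe duality, $\rho^{(k)}$ is then determined by the function

$$\Phi(g)=\operatorname{tr}\big[\hat g\,\rho^{(k)}\big],\qquad g\in U(k),$$

where $\hat g$ is the free-fermion unitary that mixes the $k$ copies. Recovering the relevant part of $\rho^{(k)}$ from $\Phi$ loses only a power of $n$. A similar dimension count underlies anticoncentration in fermionic linear optics [13]. Polynomial accuracy in $\Phi$ thus controls exponentially small amplitudes.

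When $g$ is close to a permutation matrix with phases, we compare $k$ copies that share their couplings with $k$ independent copies. The comparison converges because anticommutation suppresses every index that is summed between two different copies.

For all other $g$, we show that $\Phi(g)$ is smaller than any power of $n$. Such a rotation turns an interaction that straddles two copies into one that has a component inside exactly one copy. Gaussian integration by parts converts this component into a damping term. This step is impossible for $q=2$.

**The projected ensemble is Scrooge at every positive time** — Let $A$ consist of the first $n_A$ modes, and measure the occupations of the others. The outcome $z$ leaves the unnormalized vector $\tilde\psi_z=(\mathbb 1_A\otimes\langle z|)|\psi\rangle$. The projected ensemble $\mathcal E$ gives weight $\|\tilde\psi_z\|^2$ to the state $\tilde\psi_z/\|\tilde\psi_z\|$. It involves no average over the couplings.

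For a density matrix $\sigma$, draw a centered circular complex Gaussian vector $\xi$ with covariance $\sigma$. Then $\mathrm{Scrooge}(\sigma)$ is the law of $\xi/\|\xi\|$, reweighted by $\|\xi\|^2$. With $\Pi_\pm$ the parity projectors on $A$, define

$$\sigma_t=\begin{pmatrix}1-\nu&0\\0&\nu\end{pmatrix}^{\otimes n_A},\qquad \sigma_t^\pm=\frac{\Pi_\pm\sigma_t}{\operatorname{tr}\Pi_\pm\sigma_t},\qquad \mathcal M_t=\sum_\pm\operatorname{tr}(\Pi_\pm\sigma_t)\,\mathrm{Scrooge}(\sigma_t^\pm).$$

**Theorem 3.** *Fix an even $q\ge4$, a time $t>0$ and $n_A\ge1$. For every continuous function $h$ on the pure states of $A$,*

$$\lim_{n\to\infty}\mathbb E\,\Big|\int h\,d\mathcal E-\int h\,d\mathcal M_t\Big|=0 .$$

*In particular, every fixed moment of $\mathcal E$ converges in probability to that of $\mathcal M_t$. If $G(t)=0$, then $\mathcal M_t$ is the equal mixture of the Haar ensembles on the two parity sectors. It tends to that mixture as $t\to\infty$.*

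The parity of $A$ can be read from $z$, so the division into two sectors is unavoidable. Interactions are also necessary. For $q=2$ every projected state is a free-fermion state (see [14]), so the theorem fails once $n_A\ge4$.

The proof is in SM G. Theorem 2(b) shows that $\tilde\psi_z$ is asymptotically Gaussian, which identifies the mean of $\mathcal E$. Applying the same statement to a larger subsystem shows that $\mathcal E$ does not fluctuate with the couplings.

**Discussion** — The constant-time effect found in Ref. [10] does not need a Haar-random eigenbasis: $O(n^4)$ independent couplings suffice.

The results also describe the design boosting conjectured there, for this model. Whenever $G(t)\ne0$, the particle density differs from $1/2$, so the global ensemble is not even an approximate 1-design. Yet for large $t$, the limiting projected ensemble is close to Haar in each sector, at any fixed order. Theorem 2 explains why. The global state departs from Haar only through its covariance, and a small subsystem barely detects a small density bias.

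Our theorems hold for fixed $k$ and $t$, and use both fermionic statistics and all-to-all Gaussian couplings. We prove that $G$ has a zero only for $q=4$. It remains open whether the global design property sets in permanently at times that grow with $n$, and whether spin Hamiltonians behave in the same way.

# Supplemental Materials

Throughout, $n$ is large and $C,c$ are positive constants. The normalized trace is $\tau$. We write $\|Y\|_{L^2}^2=\mathbb E\,\tau(Y^\dagger Y)$ for random operators and $\|v\|_{L^2}^2=\mathbb E\|v\|^2$ for random vectors. With $\partial_\alpha=\partial/\partial J_\alpha$, Duhamel's formula reads

$$\partial_\alpha e^{-iHt}=-i\kappa\int_0^te^{-iHs}\,\Gamma_\alpha\, e^{-iH(t-s)}\,ds. \tag{2}$$

A *kicked evolution* is $e^{-iHt}$ with finitely many operators $\Gamma_\alpha$ inserted at fixed intermediate times.

## A. Facts about the averaged state

Equation (1), the sign-flip symmetry below and the value of $\nu$ are familiar from the physics literature [11, 15]. We need them with error bounds.

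Conjugation by $\chi_\mu$ reverses the sign of every coupling that contains $\mu$. Call an even operator $Y(J)=\sum_Sy_S\chi_S$ *covariant* if, for each $\mu$, conjugating it by $\chi_\mu$ agrees with this change of couplings up to a fixed sign. Kicked evolutions are covariant. For covariant $Y$, the sign symmetry of the couplings gives $\mathbb E\,y_S\bar y_{S'}=0$ when $S\ne S'$. Hence

$$\mathbb E\,Y|0\rangle\langle0|Y^\dagger=\sum_S\mathbb E|y_S|^2\,|z(S)\rangle\langle z(S)|,\qquad \big\|Y|0\rangle\big\|_{L^2}=\|Y\|_{L^2}, \tag{3}$$

where $z(S)$ marks the modes with exactly one Majorana in $S$.

For a kicked evolution, $\mathbb E|y_S|^2$ is a probability distribution, invariant under permutations of the Majoranas not involved in any kick. For $Y=e^{-iHt}$, the set $S$ is therefore uniform given its size $\ell$. We put $x=1-\ell/n$.

**Fact 4.** *Let $S$ be a uniform $\ell$-subset of $[2n]$, and let $K=|z(S)|$.*

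*(i) $\mathbb EK=n(1-x^2)/2+O(1)$ and $\operatorname{Var}K=O(n)$.*

*(ii) Each string of weight $K$ has probability $w_\ell(K)=2^K\binom{n-K}{(\ell-K)/2}/\binom{2n}{\ell}$. Wherever the ratio is defined,*

$$\frac{w_\ell(K+2)}{w_\ell(K)}=\frac{(n-K)^2-n^2x^2}{(n-K)(n-K-1)}. \tag{4}$$

*(iii) Each value $K\ge\epsilon n$ has probability at most $C_\epsilon n^{-1/2}$, uniformly in $\ell$.*

*Proof.* Distinct bits of $z(S)$ have covariance $O(1/n)$, which gives (i). Part (ii) is a count. For (iii), a value $K\ge\epsilon n$ is possible only if $\ell/2n\in[\epsilon/2,1-\epsilon/2]$. Include each Majorana independently with probability $\ell/2n$, and condition on the total being $\ell$. The desired probability is a trinomial point mass, at most $C/n$, divided by a binomial mass at its mean, at least $c/\sqrt n$. ∎

**Lemma 5.** *For $Y=e^{-iHt}$ we have $\operatorname{Var}\ell=O(n)$, uniformly for bounded $t$.*

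*Proof.* We use a deletion argument, in the spirit of the operator-growth bounds of Ref. [16]. On the Hilbert space of operators, define $\mathsf S\chi_S=|S|\chi_S$, and let ordinary operators act by left multiplication. Then $\|[\chi_\mu,\mathsf S]\|=1$.

For $I\subseteq[2n]$, let $H^I$ consist of the terms of $H$ that avoid $I$, and let $\mathsf S^I(s)=e^{iH^Is}\mathsf Se^{-iH^Is}$. An *$I$-word* is a product of Majoranas and factors $e^{-iH^Is}$ with $s\ge0$. Its duration is the sum of these times. Define

$$d(s)=\sup\big\|[\chi_\mu,\mathsf S^I(s')]W\big\|_{L^2},$$

where the supremum is over $\mu$, $I$, $s'\le s$, and $I$-words $W$ of duration at most $t-s'$. This function is finite and nondecreasing.

If $\mu\in I$, the norm is at most $1$. Otherwise let $I'=I\cup\{\mu\}$ and $V=H^I-H^{I'}$. Then

$$\mathsf S^I(s)-\mathsf S^{I'}(s)=i\int_0^se^{iH^Iu}\,[V,\mathsf S^{I'}(s-u)]\,e^{-iH^Iu}\,du,$$

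and so

$$\big\|[\chi_\mu,\mathsf S^I(s)]W\big\|_{L^2}\le1+\sum_{W'\in\{W,\chi_\mu W\}}\int_0^s\big\|[V,\mathsf S^{I'}(s-u)]e^{-iH^Iu}W'\big\|_{L^2}\,du .$$

Expand $e^{-iH^Iu}W'$ in a Dyson series in $V$. The term of order $r$ is an integral, over a simplex of volume at most $t^r/r!$, of a phase times

$$\kappa^{r+1}\sum_{\alpha_0,\dots,\alpha_r}J_{\alpha_0}\cdots J_{\alpha_r}\,[\Gamma_{\alpha_0},\mathsf S^{I'}(s-u)]\,W_{\alpha_1\dots\alpha_r}.$$

Here each $\alpha_l$ is a term of $V$, and $W_{\alpha_1\dots\alpha_r}$ is an $I'$-word of duration at most $t-(s-u)$. The operator coefficients are independent of the displayed couplings. By the Leibniz rule, each has norm at most $q\,d(s-u)$.

All mixed moments of the couplings are nonnegative, and $\kappa\sum_{\alpha\ni\mu}J_\alpha$ has variance $1/4$. The sum therefore has norm at most $q\,d(s-u)\sqrt{(2r+1)!!}$. Summing over $r$ gives $d(s)\le1+C\int_0^sd$, and hence $d(t)\le e^{Ct}$.

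Now let $F=\mathsf S^\emptyset(t)\mathbb 1$. Its mean commutes with every $\chi_\mu$, so it equals $(\mathbb E\ell)\mathbb 1$. Thus $\operatorname{Var}\ell=\|F-\mathbb EF\|_{L^2}^2$. Moreover,

$$\partial_\alpha F=i\kappa\int_0^te^{iHs}[\Gamma_\alpha,\mathsf S^\emptyset(t-s)]e^{-iHs}\mathbb 1\,ds$$

has norm at most $\kappa tq\,d(t)$. The Gaussian Poincaré inequality and $\kappa^2\binom{2n}q=n/(2q)$ finish the proof. ∎

**Lemma 6.** *Equation (1) has a unique continuous solution, and its even extension is positive definite. Uniformly for bounded $t$,*

$$\mathbb E(x-G(t))^2=O(1/n),\qquad \sum_u\langle u|\omega|u\rangle\,(|u|-\nu n)^2=O(n). \tag{5}$$

*Proof.* Write $Y(s)=e^{iHs}Ye^{-iHs}$. The function $G_n(t)=\mathbb E\,\tau(\chi_1(t)\chi_1)=\mathbb Ex$ is real, even and positive definite. For $\alpha\ni1$, let $B_\alpha=\Gamma_\alpha\chi_1=-B_\alpha^\dagger$. Gaussian integration by parts gives

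$$G_n'(t)=-\tfrac12\operatorname*{avg}_{\alpha\ni1}\int_0^t\mathbb E\,\tau\big([\Gamma_\alpha(s),B_\alpha(t)]\,\chi_1\big)\,ds,$$

where

$$[\Gamma_\alpha(s),B_\alpha(t)]=\chi_1(s)\,B_\alpha^\dagger(s)B_\alpha(t)+B_\alpha^\dagger(t)B_\alpha(s)\,\chi_1(s).$$

The map $Y\mapsto\operatorname{avg}_\alpha B_\alpha^\dagger YB_\alpha$ multiplies an even string $\chi_S$ by $(1-|S|/n)^{q-1}+O(1/n)$. By Lemma 5, the average of $B_\alpha^\dagger(s)B_\alpha(t)$ and its adjoint are within $O(n^{-1/2})$ of $G_n(t-s)^{q-1}\mathbb 1$ in $L^2$.

So $G_n$ satisfies (1) up to an error $O(n^{-1/2})$. Since $|G_n|\le1$, Grönwall's inequality shows that $G_n$ converges at this rate to a solution, and that the solution is unique. Lemma 5 and Fact 4(i) now give (5). ∎

**Corollary 7.**

*(a) If $G(t)=0$, then $\omega$ is within $O(n^{-1/3})$ in trace norm of the maximally mixed even state.*

*(b) Suppose $|G(t)|<1$, and draw $(y,z)$ from $\omega$, with $y$ the bits in $A$. The law of $y$ tends to $\sigma_t$. The conditional law of $y$ given $z$ is within $o(1)$ in mean of $\sigma_t^\pm$, where $\pm$ is the parity of $z$.*

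*Proof.* (a) Condition on $\ell$, and suppose first that $x^2\le n^{-2/3}$. Both $w_\ell$ and the uniform even distribution give mass $1-O(n^{-1/3})$ to the window $|K-n/2|\le n^{2/3}$. By (4), $w_\ell$ is constant on the even weights in this window up to a factor $1+O(n^{2/3}x^2+n^{-1/3})$. The distance between the two distributions is therefore $O(n^{2/3}x^2+n^{-1/3})$. This bound is trivial for larger $x$. Average it using (5).

(b) By (5), the $2n_A$ Majoranas of $A$ belong to $S$ asymptotically independently, each with probability $(1-G)/2$. This gives the law of $y$. The ratio (4), evaluated within $O(1)$ of $|z|$, tends in probability to $\nu^2/(1-\nu)^2$. This proves the second claim conditionally on $(\ell,z)$. Convexity removes the conditioning on $\ell$. ∎

## B. Facts about the two-point function

Put $\Sigma=G^{q-1}$, and denote Laplace transforms by a tilde. Equation (1) becomes

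$$\tilde G(s)\,\big(s+\tilde\Sigma(s)\big)=1. \tag{6}$$

**Lemma 8.** *$G(t)\to0$ as $t\to\infty$, and $|G(t)|<1$ for all $t>0$.*

*Proof.* Let $s=u+iy$ with $u>0$. Since $G$ and $\Sigma$ are positive definite, $\operatorname{Re}\tilde G$ and $\operatorname{Re}\tilde\Sigma$ are nonnegative, and each has integral $\pi$ in $y$. By (6), their product is at most $1$.

The weak $(1,1)$ inequality for the Hilbert transform bounds the measure of $\{y:|\tilde\Sigma|>1\}$ independently of $u$. Outside this set and $[-2,2]$, we have $|\tilde G|\le1$. Thus $\int\operatorname{Re}\tilde G\operatorname{Re}\tilde\Sigma\,dy\le C$.

By Plancherel's theorem and $u\downarrow0$, we get $\int G^q<\infty$. As $q$ is even and $G$ is uniformly continuous, $G\to0$. Finally, if $|G(t)|=1$ for some $t>0$, positive definiteness forces $|G|=1$ at every multiple of $t$, which is impossible. ∎

**Proof of Theorem 1(a).** Let $q=4$, and suppose that $G>0$ everywhere. Then $G$ decreases strictly to $0$. Differentiating (1) gives

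$$G''(t)=-G(t)-\int_0^t\Sigma'(t-s)G(s)\,ds\ \ge\ -G(t)+G(t)\big(1-\Sigma(t)\big)=-G(t)^4 .$$

Multiplying by $G'\le0$ and integrating yields $G'^2\le\frac25(1-G^5)$. Substitute $G^5=\cos^2\varphi$ with $0\le\varphi<\pi/2$. The inequality becomes

$$dt/d\varphi\ge\sqrt{2/5}\,\sec^{3/5}\varphi .$$

From $\log\sec\varphi\ge\varphi^2/2+\varphi^4/12$ we obtain $\sec^{3/5}\varphi\ge1+0.3\varphi^2+0.095\varphi^4$. The mean $\bar t$ of $t(\varphi)$ over $[0,\pi/2)$ therefore satisfies

$$\bar t\ge\sqrt{\tfrac25}\Big[\tfrac\pi4+\tfrac{0.1}{4}\big(\tfrac\pi2\big)^3+\tfrac{0.019}{6}\big(\tfrac\pi2\big)^5\Big]>0.912\sqrt{\tfrac25}.$$

The mean of $\log\cos\varphi$ is $-\log2$. For $u>0$, Jensen's inequality and $e^y\ge ey$ give

$$\int_0^\infty\Sigma(t)e^{ut}dt\ \ge\ \sqrt{\tfrac25}\int_0^{\pi/2}\cos^{3/5}\!\varphi\;e^{ut(\varphi)}d\varphi\ \ge\ \tfrac\pi5\,2^{-3/5}\,(0.912)\,e\,u\ >\ 1.02\,u. \tag{7}$$

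On the other hand, the decay rate $\gamma=-G'/G$ obeys

$$\gamma(t)=\int_0^t\Sigma(s)\exp\Big(\int_{t-s}^t\gamma\Big)ds .$$

If $\gamma_*=\liminf_{t\to\infty}\gamma(t)$ is finite, Fatou's lemma gives $\gamma_*\ge\int_0^\infty\Sigma(s)e^{\gamma_*s}ds>0$. This contradicts (7).

If $\gamma_*=\infty$, then $G$ decays faster than every exponential, so (6) holds for all real $s$. Both of its factors diverge as $s\to-\infty$, which is again a contradiction. ∎

## C. Indices shared between copies are suppressed

The next lemma iterates an inequality of Leone and Bittel [17]. Related single-time bounds were used to prove self-averaging in SYK in Ref. [18].

**Lemma 9.** *For each $l\in[r]$, let $\gamma_{l,1},\dots,\gamma_{l,m}$ be anticommuting Hermitian unitaries, with $m\ge2$. Let $V_0,\dots,V_r$ be contractions and let $\phi,\phi'$ be unit vectors. The amplitude*

$$F(j_1,\dots,j_r)=\langle\phi'|V_r\gamma_{r,j_r}\cdots V_1\gamma_{1,j_1}V_0|\phi\rangle$$

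*satisfies $\operatorname{avg}_{\mathbf j}|F|^2\le(C_0\,r\log m/m)^{r/2}$, where $C_0$ is an absolute constant.*

*Proof.* Consider one family $\gamma_1,\dots,\gamma_m$ and a pure state $\rho$. For real $y$, the operator $(1+y^2)^{-m/2}\prod_j(1+iy\,\gamma_j\otimes\gamma_j)$ is unitary. The real part of its expectation in $\rho\otimes\rho$ gives the inequality of Ref. [17],

$$\sum_{|S|\text{ even}}y^{|S|}\,|\operatorname{tr}\rho\gamma_S|^2\le(1+y^2)^{m/2}.$$

The maps $X\mapsto\gamma_jX\gamma_j$ are commuting self-adjoint involutions. Let $\mathcal N$ be their average. Taking $y=\tanh u$ gives

$$\operatorname{tr}\big[\rho\,\cosh(um\mathcal N)(\rho)\big]\le(\cosh2u)^{m/2}\le e^{mu^2}.$$

For an integer $p\ge1$, choose $u^2=p/m$. Keeping the term of degree $2p$ gives $\|\mathcal N^p\rho\|_2\le(4ep/m)^{p/2}$ in Hilbert–Schmidt norm. By convexity, this holds for every $X\ge0$ of trace at most $1$. Hölder's inequality for the spectral measure of $\mathcal N$ then gives

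$$\|\mathcal NX\|_2\le\|\mathcal N^pX\|_2^{1/p}\|X\|_2^{1-1/p}\le\sqrt{4ep/m}\;\|X\|_2^{1-1/p}.$$

Start from $|\phi\rangle\langle\phi|$, and apply the contractions and the $r$ averaging maps in order. Call the successive results $X_l$. With $p=\lceil r\log m\rceil$, induction gives $\|X_l\|_2\le(4e^2p/m)^{l/2}$, because $m^{r/(2p)}\le\sqrt e$. Finally, $\operatorname{avg}|F|^2=\langle\phi'|X_r|\phi'\rangle\le\|X_r\|_2$. ∎

**Corollary 10.** *Let $F_1,\dots,F_k$ be such amplitudes. Suppose that there are $r$ indices in all, and that each occurs once in exactly two of the amplitudes. Then*

$$\operatorname*{avg}_{\mathbf j}\prod_a|F_a|\le(C_0\,r\log m/m)^{r/2}.$$

*Proof.* When each variable occurs in two factors, repeated use of Cauchy–Schwarz [19] bounds the average by $\prod_a(\operatorname{avg}|F_a|^2)^{1/2}$. The numbers of indices in the $F_a$ add up to $2r$. ∎

## D. Rotations close to the diagonal

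Identify $k$ copies of Fock space with the Fock space of modes $f_j^a$, where $j\in[n]$ and $a\in[k]$. For $g\in U(k)$, let $\hat g$ fix the vacuum and satisfy

$$\hat g\,f_j^{a\dagger}\,\hat g^\dagger=\sum_{a'}g_{a'a}f_j^{a'\dagger}.$$

On products of even states, permutation matrices act by permuting the copies. Between product vectors whose factors have definite parity, a matrix element of a product of single-copy operators of definite parity factorizes over the copies up to a sign. We only need the moduli of these factors.

Let $\Pi_{\mathbf K}$ project onto particle numbers $\mathbf K=(K_1,\dots,K_k)$. We always assume that each $K_a\in[\epsilon n,(1-\epsilon)n]$. Define

$$\Phi_{\mathbf K}(g)=\operatorname{tr}[\hat g\,\Pi_{\mathbf K}\rho^{(k)}],\qquad \Phi^0_{\mathbf K}(g)=\operatorname{tr}[\hat g\,\Pi_{\mathbf K}\omega^{\otimes k}],\qquad \theta(g)=\max_{a\ne a'}|g_{aa'}|.$$

**Lemma 11.** *For all $g$, we have $|\Phi^0_{\mathbf K}(g)|\le Ce^{-cn\theta(g)^2}$. For fixed $\delta\in(0,\frac12)$ and $\theta=\theta(g)\le n^{-\delta}$,*

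$$|\Phi_{\mathbf K}(g)-\Phi^0_{\mathbf K}(g)|\le C\,n^{1-q/2-k/2}\,e^{-cn\theta^2}+e^{-n^{1-\delta}}.$$

*Proof.* Give copy $a$ its own couplings $J^a$, and set

$$F(J^1,\dots,J^k)=\operatorname{tr}\Big[\hat g\,\Pi_{\mathbf K}\bigotimes_a|\psi(J^a)\rangle\langle\psi(J^a)|\Big].$$

Let the couplings of distinct copies have correlation $\varrho\in[0,1]$. Gaussian interpolation gives

$$\frac{d}{d\varrho}\mathbb E_\varrho F=\mathbb E_\varrho\mathcal LF,\qquad \mathcal L=\sum_{a<a'}\sum_\alpha\partial^a_\alpha\partial^{a'}_\alpha .$$

With $R=\lceil n^{1-\delta}\rceil$, Taylor's theorem yields

$$|\Phi_{\mathbf K}-\Phi^0_{\mathbf K}|\le\sum_{r=1}^{R-1}\frac{|\mathbb E_0\mathcal L^rF|}{r!}+\frac{\sup|\mathcal L^RF|}{R!}. \tag{8}$$

*The remainder.* The matrix $g$ is within $C\theta$ of a diagonal unitary, which acts as a phase on the range of $\Pi_{\mathbf K}$. What remains of $\hat g$ is a product over the modes $j$ of operators $1+O(\theta)$. It is thus a combination of Majorana monomials with total absolute weight at most $e^{Cn\theta}$.

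Fix a monomial, and use (2) to write the derivatives as kicks. Each factor of $\mathcal L$ carries weight at most $C\kappa^2(2n)^q\le Cn$, and introduces $q$ averaged indices shared by two copies. After taking absolute values, we may let these indices range independently over $[2n]$. Corollary 10 bounds the remainder by

$$e^{Cn\theta}\,\frac{(Cn)^R}{R!}\Big(\frac{CR\log n}{n}\Big)^{qR/2}\le\big(Cn^{-\delta}\log^{q/2}n\big)^R\le e^{-R}.$$

*One term of the sum.* A term of $\mathbb E_0\mathcal L^rF$ is specified by triples $(a_l,a'_l,\alpha_l)$ with $l\in[r]$. It equals $\operatorname{tr}[\hat g\,\Pi_{\mathbf K}\bigotimes_a\omega_a]$, where $\omega_a$ is the expectation of $|\psi\rangle\langle\psi|$ differentiated in the $r_a$ couplings assigned to copy $a$. Call a mode *touched* if it meets some $\alpha_l$. There are at most $qR=o(n)$ touched modes.

Let $O_a$ be the set of modes whose Majoranas occur an odd number of times, in total, among the couplings assigned to $a$. Conjugation by $(-1)^{f_j^\dagger f_j}$ fixes the vacuum and only changes signs of couplings. Therefore $\omega_a$ connects a string $z$ only to $z\oplus O_a$.

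By (2), $\omega_a$ is a combination, of total absolute weight $(2\kappa t)^{r_a}$, of operators $\mathbb E\,W|0\rangle\langle0|W'^\dagger$ with $W,W'$ kicked evolutions. The arithmetic–geometric mean inequality gives

$$|\langle z|\omega_a|z\oplus O_a\rangle|\le(2\kappa t)^{r_a}p_a(z),$$

where $p_a$ is a mixture of the distributions $\mathbb E|\langle z|W|0\rangle|^2$ and $\mathbb E|\langle z\oplus O_a|W'|0\rangle|^2$.

By (3), given the touched bits, the untouched bits under $p_a$ follow a mixture of the distributions in Fact 4. Hence $p_a(|z|=K_a)\le Cn^{-1/2}$. Conditioned also on $|z|=K_a$, they form a uniform string of fixed density in $[\epsilon/2,1-\epsilon/2]$.

A matrix element of $\hat g$ between occupation strings is, up to sign, a product over the modes of minors of $g$. Each minor has modulus at most $1$. We use two sharper bounds.

- A mode in $\bigcup_aO_a$ contributes either zero or a non-principal minor. The latter has a row of off-diagonal entries, so its modulus is at most $\sqrt k\,\theta$.
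- Let row $a$ contain an off-diagonal entry of modulus $\theta$. An untouched mode occupied only in copy $a$ contributes $|g_{aa}|\le e^{-\theta^2/2}$. By Hoeffding's inequality for sampling without replacement, there are at least $cn$ such modes, except with conditional probability $Ce^{-cn}$.

The term is therefore at most

$$Cn^{-k/2}e^{-cn\theta^2}(2\kappa t)^{2r}(\sqrt k\,\theta)^{|\bigcup_aO_a|}. \tag{9}$$

For $r=0$ this argument needs no restriction on $\theta$, which proves the first claim.

*Summing the terms.* Independently for each mode $j$, let $(\varepsilon_j^1,\dots,\varepsilon_j^k)$ be all ones with probability $\sqrt k\,\theta$, and uniformly random signs otherwise. Then

$$(\sqrt k\,\theta)^{|\bigcup_aO_a|}=\mathbb E\prod_a\prod_{j\in O_a}\varepsilon_j^a .$$

The sum of this quantity over all triples is $\mathbb E\big(\sum_{a<a'}e_q^{aa'}\big)^r$. Here $e_q^{aa'}$ is the elementary symmetric polynomial of degree $q$ in the signs $\varepsilon_j^a\varepsilon_j^{a'}$, each listed twice.

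If $Q$ is the sum of these $2n$ signs, Newton's identities give $|e_q^{aa'}|\le C(|Q|+\sqrt n)^q$. The $L^{qr}$ norm of $|Q|+\sqrt n$ is at most $C(n\theta+\sqrt{nr})$. By (9), the sum in (8) is thus at most

$$Cn^{-k/2}e^{-cn\theta^2}\sum_{r=1}^{R-1}\frac{(Cn)^r}{r!}\Big[\theta^{qr}+\Big(\frac rn\Big)^{qr/2}\Big]\le Cn^{-k/2}e^{-cn\theta^2}\Big[n\theta^qe^{Cn\theta^q}+n^{1-q/2}\Big].$$

Since $n\theta^q=n^{1-q/2}(n\theta^2)^{q/2}$ and $\theta^q=o(\theta^2)$, the claim follows after decreasing $c$. ∎

## E. Rotations far from every permutation

Let $P=\lceil\log^2n\rceil$ and $m=\lfloor n/P\rfloor$. Choose disjoint blocks $B_1,\dots,B_P$ of $m$ modes each. In this section we identify a mode $j$ in a block with the Majorana index $2j-1$. On functions of the couplings, define

$$R_b=\frac i\kappa\operatorname*{avg}_{\alpha\subseteq B_b}\Gamma_\alpha\,\partial_\alpha ,$$

where the average is over $q$-subsets. Operators from different blocks commute.

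**Lemma 12 (damping).** *There are constants $s_0,\eta\in(0,1]$ with $\eta t\le1$ such that, for every $T\subseteq[P]$ and every kicked evolution $W$ with at most $P$ kicks,*

$$\Big\|\prod_{b\in T}(1-\eta R_b)\,W|0\rangle\Big\|_{L^2}\le4\,e^{s_0\eta(P/8-|T|/2)}.$$

*Proof.* The operator $Y=\prod_{b\in T}(1-\eta R_b)W$ is covariant. By (3), it suffices to bound $\|Y\|_{L^2}$.

Wick's theorem gives $\mathbb E\operatorname{tr}e^{\pm H}\le2^ne^{n/(4q)}$. Hence $\|H\|\le2n$ except with probability $2e^{-n}$. Since $\|Y\|\le2^P$ always, the exceptional event is negligible. We fix couplings with $\|H\|\le2n$, and use the norm $\tau(Y^\dagger Y)^{1/2}$.

Let $\mathcal K_bX=\operatorname{avg}_{\alpha\subseteq B_b}\Gamma_\alpha X\Gamma_\alpha$. This contraction is diagonal in the basis $\chi_S$, with eigenvalue $(1-2|S\cap B_b|/m)^q+O(1/m)$. Because $q$ is even, the eigenvalue is at least $-C/m$. By a union bound, it is also at least $1-2q|S\cap B_b|/m$.

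For $\mathbf u\in[0,\eta]^P$, let $Y_{\mathbf u}$ be the value at time $t$ of the solution of

$$\dot X=-iXH-\sum_bu_b\mathcal K_bX,\qquad X(0)=\mathbb 1, \tag{10}$$

with the kicks of $W$ applied by right multiplication, reading $W$ from left to right. Then $Y_{\mathbf 0}=W$. By (2), applying $R_b$ inserts $\mathcal K_b$ at an intermediate time and integrates over that time. Therefore

$$Y=\prod_{b\in T}\Big(1+\eta\frac{\partial}{\partial u_b}\Big)Y_{\mathbf u}\Big|_{\mathbf u=\mathbf 0}.$$

In each variable, use $F(0)+\eta F'(0)=F(\eta)-\int_0^\eta(\eta-u)F''(u)\,du$. This writes $Y$ as a sum over $T'\subseteq T$. The part indexed by $T'$ is a combination, of total weight at most $(\eta t)^{2|T'|}$, of evolutions (10) with extra insertions of the $\mathcal K_b$ and with $u_b=\eta$ on $T\setminus T'$.

Consider one such evolution. The first eigenvalue bound shows that it expands norms by at most a factor $2$ in total. Let $s_0=\min(t,1/(800q^2))$, and expand in $H$ on the interval $[0,s_0]$. The terms of order above $n/(40q^2)$ sum to at most $Ce^{-cn}$. The other terms involve only strings of size at most $n/(20q)$.

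Up to an error $Ce^{-cn}$, we may therefore compress the evolution on $[0,s_0]$ to these strings. On this subspace, the second eigenvalue bound gives

$$\sum_bu_b\mathcal K_b\ge\eta\,\big(|T\setminus T'|-P/8\big).$$

The result of the evolution thus has norm at most $3e^{s_0\eta(P/8-|T\setminus T'|)}$. Summing over $T'$ gives

$$3e^{s_0\eta P/8}\big(e^{-s_0\eta}+\eta^2t^2\big)^{|T|}.$$

Choose $\eta$ so small that the bracket is at most $e^{-s_0\eta/2}$. ∎

**Lemma 13.** *Let $\delta=s_0\eta/200$. If some row of $g$ has two entries of modulus at least $n^{-\delta}$, then $|\Phi_{\mathbf K}(g)|\le e^{-c\log^2n}$.*

*Proof.* The projector $\Pi_{\mathbf K}$ is an average of phases times diagonal rotations, and right multiplication by a diagonal unitary preserves the hypothesis. So it suffices to bound $\Phi(g)=\mathbb E\langle\Psi|\hat g|\Psi\rangle$, where $\Psi=\psi^{\otimes k}$.

*A test operator.* Let the two large entries be $g_{aa_1}$ and $g_{aa_2}$. For a unit vector $v\in\mathbb C^k$, put

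$$\gamma_j(v)=\sum_{a'}\big(v_{a'}f_j^{a'\dagger}+\bar v_{a'}f_j^{a'}\big),\qquad\text{so that}\qquad \hat g\,\gamma_j(v)\,\hat g^\dagger=\gamma_j(gv).$$

Let $v_1,v_2$ be the basis vectors $e_{a_1},e_{a_2}$, with phases chosen so that $(gv_1)_a$ and $(gv_2)_a$ are positive. Let $v_3=\dots=v_q=g^{-1}e_a$. For $\alpha=\{j_1<\dots<j_q\}$ inside a block, define the Hermitian unitary

$$X_\alpha=i^{q/2}\gamma_{j_1}(v_1)\cdots\gamma_{j_q}(v_q).$$

Expand each factor into its components in the $k$ copies. Every term of $X_\alpha$ involves at least two copies. Because $q\ge3$, every term of $\hat gX_\alpha\hat g^\dagger$ involves copy $a$. Exactly one term involves no other copy, namely $\vartheta\,\Gamma_\alpha^a$, where $\vartheta=|g_{aa_1}g_{aa_2}|\ge n^{-2\delta}$.

*Integration by parts.* Define

$$D_b=\kappa^{-1}\operatorname*{avg}_{\alpha\subseteq B_b}X_\alpha\partial_\alpha,\qquad D_b'=\hat gD_b\hat g^\dagger .$$

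Write $\partial_\alpha=\sum_{a'}\partial_\alpha^{a'}$, where the derivatives act on the separate copies before their couplings are set equal. Then

$$D_b'=-i\vartheta R_b+M_b,$$

with $R_b$ acting on copy $a$. In every term of $M_b$, some factor $\gamma_j$ lies in a different copy from the derivative.

With $\beta=i\eta/\vartheta$, we have $1=(1-\eta R_b)-\beta M_b+\beta D_b'$. Multiply these identities over $b$, and apply the result to the left-hand vector in $\Phi(g)$. Move the factors $D'_b$ to the right-hand vector by taking adjoints with respect to the Gaussian measure. This gives

$$|\Phi(g)|\le\sum_{T_0\sqcup T_1\sqcup T_2=[P]}n^{2\delta(|T_1|+|T_2|)}\,\|\Xi\|_{L^2}\,\Big\|\prod_{b\in T_2}D_b^*\Psi\Big\|_{L^2}, \tag{11}$$

where $\Xi=\prod_{b\in T_0}(1-\eta R_b)\prod_{b\in T_1}M_b\,\Psi$.

*Three norm bounds.* We claim that

$$\Big\|\prod_{b\in T_2}D_b^*\Psi\Big\|_{L^2}\le n^{-|T_2|/3}, \tag{12}$$

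$$\|\Xi\|_{L^2}\le2^P\,n^{-|T_1|/3}, \tag{13}$$

$$\|\Xi\|_{L^2}\le4\,C^{|T_1|}e^{s_0\eta(P/8-|T_0|/2)}. \tag{14}$$

For (12), expand the squared norm using $\partial_{\alpha'}\partial_\alpha^*=\delta_{\alpha\alpha'}+\partial_\alpha^*\partial_{\alpha'}$ in each block. The Kronecker term contributes the factor $1/(\kappa^2\binom mq)\le CP^q/n$. The set $T\subseteq T_2$ of the other blocks contributes

$$\kappa^{-2|T|}\operatorname*{avg}_{\boldsymbol\alpha,\boldsymbol\alpha'}\mathbb E\Big\langle\prod_{b\in T}\partial_{\alpha_b}\Psi,\ \prod_{b\in T}X_{\alpha'_b}X_{\alpha_b}\partial_{\alpha'_b}\Psi\Big\rangle .$$

Expand this over copies and kick times, with total weight at most $C^{|T|}$. Each of the $2|T|$ sets $\alpha_b,\alpha_b'$ has an index whose factor in $X$ lies in a different copy from its kick. Take absolute values and let all indices range independently over their blocks, at a further cost $C^{|T|}$.

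Keep one shared index from each set, and fix the remaining indices. Corollary 10 bounds the result by $(CP^2\log n/n)^{|T|}$. Summing over $T$ proves (12).

For (13), expand $\|\Xi\|^2$ in the same way. The blocks in $T_1$ supply $2|T_1|$ shared indices. The factors $1-\eta R_b$ contribute fixed unitary insertions, of total weight at most $(1+\eta t)^{2|T_0|}\le4^P$. Corollary 10 again applies.

For (14), fix the indices, copies and times in all the factors $M_b$, with total weight at most $C^{|T_1|}$. Their Majorana products are unitaries that commute with the $R_b$ for $b\in T_0$, so they do not affect the norm. The copies other than $a$ are then unit vectors, and Lemma 12 applies to copy $a$.

*Summation.* Put $s=|T_1|+|T_2|$ and $s_*=20P/\log n$. By (12) and (13), the terms of (11) with $s\ge s_*$ sum to at most

$$3^P\,2^P\,n^{-s_*/4}\le e^{-3P}.$$

There are at most $(2P+1)^{s_*}=e^{o(P)}$ terms with $s<s_*$, and they have $|T_0|\ge3P/4$. By (12) and (14), each is at most

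$$4\,(Cn^{2\delta})^{s_*}e^{-s_0\eta P/4}=e^{(40\delta-s_0\eta/4+o(1))P}.$$

Since $40\delta=s_0\eta/5$, the total is at most $e^{-cP}$. ∎

## F. Proofs of Theorem 2 and Theorem 1(b)

**Lemma 14.** *With $dg$ the Haar probability measure on $U(k)$,*

$$\int\big|\operatorname{tr}[\hat g\,\Pi_{\mathbf K}\Delta]\big|\,dg\le C\,n^{1-q/2-k^2/2}.$$

*Proof.* The trace equals $\Phi_{\mathbf K}(g)-\sum_\pi\Phi^0_{\mathbf K}(\pi g)$, and $\Phi_{\mathbf K}(\pi g)=\Phi_{\mathbf K}(g)$ for every permutation $\pi$.

Suppose first that $g$ satisfies the hypothesis of Lemma 13. Then $\theta(\pi g)\ge n^{-\delta}$ for all $\pi$. By Lemmas 11 and 13, every term is smaller than any power of $n$.

Otherwise, each row of $g$ has exactly one large entry. By unitarity, one permutation $\pi$ has $\theta(\pi g)<n^{-\delta}$, and all others have $\theta\ge1/2$. Lemma 11 bounds the trace by $Cn^{1-q/2-k/2}e^{-cn\theta(\pi g)^2}$, up to a negligible error.

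The diagonal unitaries have codimension $k(k-1)$ in $U(k)$. Hence $\int e^{-cn\theta(g)^2}dg\le Cn^{-k(k-1)/2}$, which gives the claim. ∎

We now use skew Howe duality [20]. Under $U(n)\times U(k)$, the $k$-copy Fock space decomposes as

$$\bigoplus_\lambda\mathcal W_\lambda\otimes\mathcal V_\lambda,\qquad n\ge\lambda_1\ge\dots\ge\lambda_k\ge0 .$$

Here $\mathcal V_\lambda$ is the irreducible representation of $U(k)$ with highest weight $\lambda$, and $\mathcal W_\lambda$ is that of $U(n)$ whose diagram has column lengths $\lambda_a$. The projectors $\Pi_{\mathbf K}$ are the weight projectors of $U(k)$. Let $\Pi_\lambda$ project onto the summand $\lambda$. Weyl's dimension formulas are

$$\dim\mathcal V_\lambda=\prod_{a<a'}\frac{\lambda_a-\lambda_{a'}+a'-a}{a'-a},$$

$$\dim\mathcal W_\lambda=\prod_{a<a'}(\lambda_a-\lambda_{a'}+a'-a)\prod_a\frac{(n+a-1)!}{(\lambda_a+k-a)!\,(n-\lambda_a+a-1)!}.$$

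They imply

$$\frac{\dim\mathcal V_\lambda}{\dim\mathcal W_\lambda}\le Cn^{k(k-1)/2}\prod_a\binom n{\lambda_a}^{-1}. \tag{15}$$

A $U(n)$ rotation of the modes fixes the vacuum and acts orthogonally on the vector of couplings. So $\Pi_{\mathbf K}\Delta$ commutes with $U(n)$, and has the form $\bigoplus_\lambda\mathbb 1\otimes X_\lambda$. Schur orthogonality on $U(k)$ and Lemma 14 give

$$\|\Pi_\lambda\Pi_{\mathbf K}\Delta\|_\infty\le C\,\frac{\dim\mathcal V_\lambda}{\dim\mathcal W_\lambda}\,n^{1-q/2-k^2/2}. \tag{16}$$

**Proof of Theorem 2(b).** In $|u_1\cdots u_k\rangle$, all but $r$ modes are either empty in every copy or occupied in every copy. On those modes, $\hat g$ acts as a power of $\det g$. The vector therefore lies in the summands with $|\lambda_a-K|\le r$ for all $a$. For these, $\binom n{\lambda_a}\ge c\binom nK$. Apply (15) and (16) with $K_a=|u_a|$ and with $\epsilon/2$ in place of $\epsilon$. ∎

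**Proof of Theorem 2(a).** By Lemma 8, $0<\nu\le1/2$. Put $L=n^{1/(k^2+2)}$. Call $\lambda$ *good* if $|\lambda_a-\nu n|\le L\sqrt n$ for all $a$, and let $\Pi$ project onto the good summands. Every weight of a good $\mathcal V_\lambda$ lies in the same window, so (16) applies to it.

Multiply (16) by the rank of $\Pi_\lambda\Pi_{\mathbf K}$, and sum over $\mathbf K$ and good $\lambda$. There are at most $C(L\sqrt n)^k$ good $\lambda$, and each has $\dim\mathcal V_\lambda\le C(L\sqrt n)^{k(k-1)/2}$. Thus

$$\|\Pi\Delta\|_1\le Cn^{1-q/2-k^2/2}\sum_{\lambda\text{ good}}(\dim\mathcal V_\lambda)^2\le CL^{k^2}/n .$$

To control the other summands, let $E_{aa'}=\sum_jf_j^{a\dagger}f_j^{a'}-\nu n\,\delta_{aa'}$. The Casimir operator $\sum_{a,a'}E_{aa'}E_{a'a}$ acts on the summand $\lambda$ as

$$\sum_a(\lambda_a-\nu n)^2+\sum_{a<a'}(\lambda_a-\lambda_{a'}).$$

Its expectation in the diagonal state $\omega^{\otimes k}$ is $O(n)$. Indeed, (5) bounds the terms with $a=a'$, and each other term is at most $n$. Markov's inequality gives $\operatorname{tr}(1-\Pi)\omega^{\otimes k}\le C/L^2$.

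The operator $\Omega=\omega^{\otimes k}\sum_\pi\hat\pi$ satisfies $0\le\Omega\le k!\,\omega^{\otimes k}$ and $\operatorname{tr}\Omega\ge1$. Hence

$$\operatorname{tr}(1-\Pi)\Omega\le C/L^2,\qquad \operatorname{tr}(1-\Pi)\rho^{(k)}\le C/L^2+\|\Pi\Delta\|_1 .$$

Both $\Omega$ and $\rho^{(k)}$ are positive and commute with $\Pi$. We conclude that $\|\Delta\|_1\le C(L^{k^2}/n+L^{-2})$, which is the claimed bound. ∎

**Proof of Theorem 1(b).** By Corollary 7(a), replacing $\omega$ with the maximally mixed even state changes $\Omega$ by $O(n^{-1/3})$ in trace norm. The resulting operator is $(1+O(2^{-n}))\rho^{(k)}_{\rm Haar}$. Since $2/(k^2+2)\le1/3$ for $k\ge2$, Theorem 2(a) completes the proof. ∎

## G. Proof of Theorem 3

For a continuous function $h$ on pure states, put $\tilde h(v)=\|v\|^2h(v/\|v\|)$ and $\tilde h(0)=0$. If $\xi$ is Gaussian with covariance $\sigma_t$, then

$$\int h\,d\mathcal E=\sum_z\tilde h(\tilde\psi_z),\qquad \int h\,d\mathcal M_t=\sum_\pm\mathbb E\,\tilde h(\Pi_\pm\xi).$$

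*Convergence of the mean.* Let $w(z)=\mathbb E\|\tilde\psi_z\|^2$. Draw $z$ from $w$, independently of the couplings, and set $\zeta=\tilde\psi_z/\sqrt{w(z)}$. Then $\mathbb E\int h\,d\mathcal E=\mathbb E\,\tilde h(\zeta)$.

With probability tending to $1$, the string $z$ has the following three properties.

1. Its weight is $\nu n+o(n)$, by (5).
2. It satisfies $\sqrt n\binom n{|z|}w(z)\ge1/\log n$. Indeed, $\binom{n-n_A}{|z|}w(z)$ is the probability of its weight, and by (5) the weights concentrate on $O(\sqrt{n\log n})$ values.
3. The covariance $\mathbb E[\zeta\zeta^\dagger\mid z]$ is $\sigma_t^\pm+o(1)$, where $\pm$ is the parity of $z$. This follows from Corollary 7(b) and Lemma 8.

For such $z$, Theorem 2(b) shows that every moment of $\zeta\zeta^\dagger$ converges to the corresponding moment for a Gaussian vector with covariance $\sigma_t^\pm$. The limiting matrix has exponential tails, so its law is determined by its moments. Thus $\zeta\zeta^\dagger$ converges in distribution.

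By Corollary 7(b), the two parities have limiting probabilities $\operatorname{tr}\Pi_\pm\sigma_t$. Also, $\mathbb E\|\zeta\|^2=1$ equals the mean under the limiting law, so $\|\zeta\|^2$ is uniformly integrable. Therefore, for every fixed $n_A$ and every continuous $h$,

$$\mathbb E\int h\,d\mathcal E\longrightarrow\int h\,d\mathcal M_t . \tag{17}$$

*Absence of fluctuations.* Subtract a constant from $h$ so that $\int h\,d\mathcal M_t=0$. Let $A'$ consist of $A$ and the next $r$ modes. Write a vector on $A'$ as $v=\sum_{y\in\{0,1\}^r}v_y\otimes|y\rangle$. The function

$$v\mapsto\Big|\sum_y\tilde h(v_y)\Big|$$

is continuous, phase invariant and homogeneous of degree two. The triangle inequality and (17), applied to this function on $A'$, give

$$\limsup_{n\to\infty}\mathbb E\Big|\int h\,d\mathcal E\Big|\le\sum_\pm\mathbb E\Big|\sum_yp(y)\,\tilde h\big(\Pi_{\pm(-1)^{|y|}}\,\xi_y\big)\Big| .$$

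Here $p(y)=\nu^{|y|}(1-\nu)^{r-|y|}$, and the $\xi_y$ are independent copies of $\xi$.

Under $p$, each parity has probability $\frac12(1\pm(1-2\nu)^r)$. The inner sum therefore has mean $O((1-2\nu)^r)$. Its variance is $O(\sum_yp(y)^2)=O((1-\nu)^r)$. Since $0<\nu\le1/2$, both tend to zero as $r\to\infty$. This proves the convergence in Theorem 3.

Finally, $\mathcal M_t$ depends continuously on $\nu$, and at $\nu=1/2$ it is the equal mixture of the two Haar ensembles. The remaining statements follow from Lemma 8. ∎
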